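\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Mc{\mathcal{M}}
\def\Dc{\mathcal{D}}
\def\1{\mathbf{1}}

\title{A Short Proof of the Explicit Martingale Brenier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henry-Labord\`ere and Touzi solved the one-dimensional martingale transport problem, together with its dual, for payoffs satisfying $c_{xyy}>0$. We give a short proof of their theorem from first principles. The optimal plan is read off a family of convex envelopes, and it has the right marginals because the Green function of an interval is symmetric. The optimal hedge comes from a closed formula for its excess over the payoff, an integral of nonnegative terms which vanish on the plan. Their assumption on the local maxima of the difference of the distribution functions is not needed. For payoffs of linear growth, their integrability hypothesis on the hedge holds automatically.
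\end{abstract}

\section{Introduction}

The model-free hedging of an option written on two dates leads to an optimal transport problem with a martingale constraint, see Hobson and Neuberger \cite{HNeu} and the general formulations in \cite{BHP,GHT}. Vanilla prices fix the laws $\mu$ and $\nu$ of the asset prices $X$ and $Y$. One maximizes $\E[c(X,Y)]$ over the martingales with these marginals. Dually, one looks for the cheapest portfolio $\varphi(X)+\psi(Y)+h(X)(Y-X)$ which dominates $c(X,Y)$.

Beiglb\"ock and Juillet \cite{BJ} found the martingale analogue of the monotone rearrangement: there is exactly one left-monotone martingale plan, the left-curtain. Henry-Labord\`ere and Touzi \cite[Theorem 3.13]{HT} then obtained a martingale version of Brenier's theorem. For atomless $\mu$, they construct the two maps which carry this plan, prove that it is optimal whenever $c_{xyy}>0$, and exhibit an optimal portfolio. Their construction is a transfinite induction over the local maxima of $\delta F:=F_\nu-F_\mu$, which must not accumulate from the right. The superhedging inequality is then checked piece by piece.

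Parts of this theorem have since been proved in other ways. Optimality is treated in \cite{BHT,BNT,NST}, the construction of the maps in \cite{HN2}, and the existence of a dual optimizer in \cite{BNT,BLO}. Each of these arguments has its own machinery, and we know of none that gives the plan and the explicit hedge together.

We obtain the whole theorem from one increasing family of open sets $U_s$. These are the sets where the potentials used in \cite{BHN,HN2} differ from their convex envelopes. The proof has two steps.

-- The plan sends $x$ to the endpoints of its component in $U_x$. A two-sided bound on the increments of the envelopes, combined with the symmetry of the Green function of $U_x$, shows that the second marginal is $\nu$.

-- Replace $c_x(s,\cdot)$ by its chord on each component of $U_s$. Integrating in $s$ produces a function $S\ge0$ which vanishes on the plan, and $c+S$ is a semi-static portfolio.

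The payoff in \cite{HT} has linear growth, and in this case we prove the theorem for every pair $\mu\preceq\nu$ with $\mu$ atomless. That paper also allows linear growth to be replaced by an integrable upper bound. We prove this variant for irreducible marginals, and Example \ref{ex} shows that it is false without some such restriction.

Section \ref{sect:classical} illustrates the method on classical transport. Section \ref{sect:main} states the results and compares the argument with earlier ones. Section \ref{sect:multi} treats several marginals, and the proofs are in Section \ref{sect:proofs}.

\section{The Slack in One-dimensional Optimal Transportation}
\label{sect:classical}

Let $\mu,\nu$ be laws on $[0,1]$, and let $T:[0,1]\to[0,1]$ be a nondecreasing map pushing $\mu$ to $\nu$. Let $c$ be $C^1$, with $f_s:=c_x(s,\cdot)$ nondecreasing. Instead of solving for the Kantorovich potentials, write down their slack:
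\[
S^0(x,y):=\int_0^x\big(f_s(T(s))-f_s(y)\big)^+ds+\int_x^1\big(f_s(y)-f_s(T(s))\big)^+ds .
\]
It is nonnegative, it vanishes at $y=T(x)$, and
\[
(c+S^0)(x,y)=\int_0^xf_s(T(s))\,ds+(c+S^0)(0,y).
\]
The right-hand side has the form $\varphi(x)+\psi(y)$. By weak duality, $T$ and $(\varphi,\psi)$ are both optimal. Formula \eqref{S} below plays the same role under the martingale constraint.

\section{The Martingale Transport Problem: Main Results}
\label{sect:main}

\subsection{The primal and dual problems}

The following assumption is in force throughout.

\begin{Assumption}\label{ass:marg}
$\mu$ and $\nu$ are probability measures on $\R$ with finite first moments, $\mu\preceq\nu$ in convex order, and $\mu$ is atomless.
\end{Assumption}

Let $(X,Y)$ be the coordinates of $\R^2$, and $\Mc_2(\mu,\nu)$ the set of laws $\P$ under which $X\sim\mu$, $Y\sim\nu$ and $\E^\P[Y|X]=X$. We write $\P(dx,dy)=\mu(dx)\P_x(dy)$. Following \cite{BJ}, $\P$ is \emph{left-monotone} if it is carried by a Borel set $\Gamma$ containing no three points $(x,y_1),(x,y_2),(x',y')$ with $x<x'$ and $y_1<y'<y_2$.

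The payoff $c:\R^2\to\R$ is Borel, and $c(x,y)\le u(x)+v(y)$ for some $u\in\L^1(\mu)$, $v\in\L^1(\nu)$. Let $\Dc_2$ be the set of Borel triples $(\varphi,\psi,h)$ with $\varphi^+\in\L^1(\mu)$, $\psi^+\in\L^1(\nu)$ and
\begin{equation}\label{super}
\varphi(x)+\psi(y)+h(x)(y-x)\ge c(x,y)\quad\text{for all }x,y\in\R .
\end{equation}
Here $\varphi$ and $\psi$ may equal $+\infty$ on null sets; Example \ref{ex} shows that this has to be allowed. Set
\[
P_2(\mu,\nu):=\sup_{\P\in\Mc_2(\mu,\nu)}\E^\P[c(X,Y)],
\qquad
D_2(\mu,\nu):=\inf_{(\varphi,\psi,h)\in\Dc_2}\{\mu(\varphi)+\nu(\psi)\}.
\]
Integrating \eqref{super} against $\P_x$ removes the term in $h$. Integrating next against $\mu$ gives weak duality:
\begin{equation}\label{weak}
\E^\P[c(X,Y)]\le\mu(\varphi)+\nu(\psi).
\end{equation}
Equality holds if \eqref{super} is an equality $\P$-a.s. The converse is true when both sides are finite.

\subsection{Convex envelopes}

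Let $r\le\infty$ be the right endpoint of the support of $\mu$, so that $\mu((-\infty,r))=1$. The function
\[
W(k):=\int(k-y)^+(\nu-\mu)(dy)=\int(y-k)^+(\nu-\mu)(dy)
\]
is continuous and nonnegative, and tends to $0$ at $\pm\infty$. Put $I:=\{W>0\}$. The pair $(\mu,\nu)$ is \emph{irreducible} if $I$ is an interval and $\mu(I)=1$. For $-\infty\le s<r$, define
\begin{equation}\label{E}
E_s(k):=W(k)+\int_{(s,\infty)}\!(k-z)^+\mu(dz)
=\int(k-y)^+\nu(dy)-\int_{(-\infty,s]}\!(k-z)^+\mu(dz).
\end{equation}
Let $C_s$ be the largest convex minorant of $E_s$, and set
\[
w_s:=E_s-C_s,\qquad U_s:=\{w_s>0\}.
\]
The first expression in \eqref{E} gives $E_s(-\infty)=0$ and $C_s\ge E_s-W\ge0$, hence $0\le w_s\le W$. The second shows that $E_s$ is convex to the right of $s$. In particular $w_{-\infty}=0$. Let
\[
\alpha_s(k):=\sup\{y\le k:y\notin U_s\},\qquad \beta_s(k):=\inf\{y\ge k:y\notin U_s\}.
\]
These are the endpoints of the component of $k$ in $U_s$, and both equal $k$ if $k\notin U_s$.

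For $a\le k\le b$, we denote the value at $k$ of the chord of a function $f$ by
\[
[f]_a^b(k):=\frac{b-k}{b-a}f(a)+\frac{k-a}{b-a}f(b).
\]
This means $f(k)$ if $a=b$. For $a=-\infty$ it means the limit, which is $f(b)$ when $f(-\infty)=0$. Linear interpolation across $U_s$ is the operator
\[
\Pi_sf(k):=[f]_{\alpha_s(k)}^{\beta_s(k)}(k).
\]

\begin{Lemma}\label{lem:U}
{\rm(i)} The sets $U_s$ increase with $s$, and $\{(s,k):k\in U_s\}$ is open in $(-\infty,r)\times\R$.

\noindent{\rm(ii)} Every component $(a,b)$ of $U_s$ has $a<s$ and $b<\infty$. If $a=-\infty$, then $C_s=0$ on $(-\infty,b]$.

\noindent{\rm(iii)} $C_s=\Pi_sE_s\le\Pi_tE_s$ for all $s,t\in[-\infty,r)$.
\end{Lemma}

By (i), $\alpha$ and $\beta$ are semicontinuous in $(s,k)$, so all the functions defined below are Borel.

\subsection{Construction of the left-monotone plan}

For $x<r$, set $T_d(x):=\alpha_x(x)$, $T_u(x):=\beta_x(x)$, and
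\[
T_*(x,\cdot):=q(x)\delta_{T_u(x)}+(1-q(x))\delta_{T_d(x)},
\qquad q(x):=\frac{x-T_d(x)}{T_u(x)-T_d(x)},
\]
with $q(x):=1$ if $T_d(x)\in\{x,-\infty\}$. Let $\P_*(dx,dy):=\mu(dx)T_*(x,dy)$.

\begin{Theorem}\label{thm:plan}
$T_d$ is finite $\mu$-a.e.\ and $\P_*\in\Mc_2(\mu,\nu)$. For $\P\in\Mc_2(\mu,\nu)$, the following are equivalent:
\[
{\rm(a)}\ \ \P=\P_*;\qquad {\rm(b)}\ \ \P\text{ is left-monotone};\qquad {\rm(c)}\ \ \P[Y\in U_X]=0 .
\]
\end{Theorem}

In particular, $\P_*$ is the plan of \cite{BJ} and \cite{HT}.

\subsection{The martingale Brenier theorem}

\begin{Assumption}\label{ass:c}
The derivative $c_x$ exists everywhere, and $f_s:=c_x(s,\cdot)$ is convex for every $s$. Moreover, one of the following holds:

{\rm(A)} $|c(x,y)|\le\Lambda(1+|x|+|y|)$ for some constant $\Lambda$;

{\rm(B)} $(\mu,\nu)$ is irreducible.
\end{Assumption}

The condition $c_{xyy}>0$ makes each $f_s$ strictly convex. For $s<r$, let
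\[
g_s:=\Pi_sf_s .
\]
The chord of $f_s$ over a component of $U_s$, extended to a line, lies above $f_s$ on that component and below $f_s$ elsewhere. So $g_s$ is the supremum of $f_s$ and of these lines, and
\begin{equation}\label{g}
\begin{gathered}
g_s\text{ is convex},\qquad g_s\ge f_s,\qquad g_s=f_s\text{ off }U_s,\\
g_s\text{ is affine on each component of }U_s .
\end{gathered}
\end{equation}
On a component $(-\infty,b)$ the line has slope $f_s'(-\infty)$. We shall see that under (A) this slope is finite for a.e.\ $s$, and that under (B) there is no such component. Thus $g_s$ is finite for a.e.\ $s$, and we ignore the other values of $s$. With $g_s'$ the right derivative, put
\[
B_s(x,y):=g_s(y)-g_s(x)-g_s'(x)(y-x)\ \ge0 .
\]
The slack of the optimal hedge is
\begin{equation}\label{S}
\boxed{\;S(x,y):=\int_{-\infty}^x(g_s-f_s)(y)\,ds+\int_x^rB_s(x,y)\,ds\;}
\qquad x<r,\ y\in\R .
\end{equation}

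Fix a base point $o<r$. In case (A), let $K:=\R$. Otherwise take $o\in I$ and let $K:=\bigcup_{t<r}[\alpha_t(o),\beta_t(o)]$, which will turn out to lie between $I$ and its closure. Put $J:=K\cap(-\infty,r)$ and $H:=c+S$. For $x\in J$ and $y\in K$, define
\begin{equation}\label{triple}
\begin{gathered}
\psi_*(y):=H(o,y),\qquad \varphi_*(x):=H(x,x)-\psi_*(x),\\
h_*(x):=\frac{\varphi_*(x)+\psi_*(o)-H(x,o)}{x-o},\qquad h_*(o):=0 .
\end{gathered}
\end{equation}
Set $\psi_*:=+\infty$ off $K$, and $\varphi_*:=+\infty$, $h_*:=0$ off $J$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:marg} and \ref{ass:c} hold.

\noindent{\rm(i)} We have $\mu(J)=\nu(K)=1$. On $J\times K$, the function $S$ is finite and
\begin{equation}\label{split}
\varphi_*(x)+\psi_*(y)+h_*(x)(y-x)-c(x,y)=S(x,y).
\end{equation}
The triple $(\varphi_*,\psi_*,h_*)$ satisfies \eqref{super}, with equality $\P_*$-a.s.

\noindent{\rm(ii)} Suppose that $\varphi_*^+\in\L^1(\mu)$ and $\psi_*^+\in\L^1(\nu)$; this always holds in case {\rm(A)}. Then $(\varphi_*,\psi_*,h_*)\in\Dc_2$ and
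\[
\E^{\P_*}[c(X,Y)]=P_2(\mu,\nu)=D_2(\mu,\nu)=\mu(\varphi_*)+\nu(\psi_*).
\]
{\rm(iii)} If moreover this value is finite and every $f_s$ is strictly convex, then $\P_*$ is the only maximizer.
\end{Theorem}

In \cite[Section 3.5]{HT} the hedge is specified through differential relations. The next statement shows that \eqref{triple} solves them. It plays no part in the proof of Theorem \ref{thm:main}. Let $D:=\{x<r:x\notin U_x\}=\{T_d=T_u\}$ and
\[
\tau(y):=\inf\{x<r:T_d(x)<y<T_u(x)\},\qquad y\in I .
\]
For $y\notin D$ this is the generalized inverse $T_u^{-1}(y)=\inf\{x:T_u(x)>y\}$. For $y\in D$ it is $T_d^{-1}(y)=\inf\{x>y:T_d(x)<y\}$.

\begin{Proposition}\label{prop:ode}
Under Assumptions \ref{ass:marg} and \ref{ass:c}, let $c$ be $C^1$.

\noindent{\rm(i)} For $x\in J$ with $T_d(x)$ finite, $\varphi_*(x)=\int(c(x,y)-\psi_*(y))\,T_*(x,dy)$, and the function $y\mapsto c(x,y)-\psi_*(y)-h_*(x)y$ takes the same value at $T_d(x)$ and $T_u(x)$.

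\noindent{\rm(ii)} On $J\setminus D$, $h_*$ is locally absolutely continuous and
\[
h_*'=\frac{c_x(\cdot,T_u)-c_x(\cdot,T_d)}{T_u-T_d}\quad\text{a.e.},
\]
the quotient being read as a limit where $T_d=-\infty$.

\noindent{\rm(iii)} $\psi_*$ is locally Lipschitz on $I$. At each $y\in I$ where it is differentiable,
\begin{align*}
\psi_*'(y)&=c_y(\tau(y),y)-h_*(\tau(y)),\\
h_*(y)&=h_*(\tau(y))+c_y(y,y)-c_y(\tau(y),y)\qquad\text{if }y\in D .
\end{align*}
\end{Proposition}

\subsection{Comparison with earlier constructions of the plan}

The envelopes $C_s$ are due to Beiglb\"ock, Hobson and Norgilas \cite{BHN}, who use them to compute the shadow measures of \cite{BJ}. The idea of reading $T_d,T_u$ off these envelopes is that of Hobson and Norgilas \cite{HN2}. They also cover atoms in $\mu$, and they identify the resulting plan through a detailed study of the regularity of the maps.

The kernel $T_*(x,\cdot)$ is Kellerer's dilation onto $\R\setminus U_x$. Beiglb\"ock and Juillet \cite{BJ2} showed that such dilations are the derivatives of curves of shadows, using the associativity of shadows and an approximation by atomic measures. Identity \eqref{green} below expresses the same fact in terms of potentials. What we add is its direct derivation from the envelope bound \eqref{sandwich}, which needs neither shadows nor any regularity of $T_d,T_u$.

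\subsection{Comparison with earlier proofs of optimality}

The shortest earlier proof of optimality that we know is that of Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BHT}. It takes as input the existence of a maximizer and the monotonicity principle, which is derived there from the general duality theorem of \cite{BHP}. The left-monotone plan is then shown to be unique by a Skorokhod embedding; see \cite{Gr} for another argument. This route gives no formula for the maps or for the hedge. The dual attainment theorems of \cite{BNT,BLO} cover far more payoffs than ours, but they are existence results.

Two earlier ideas lie behind \eqref{S}. Nutz, Stebegg and Tan \cite{NST} prove primal optimality by building Spence--Mirrlees payoffs from elementary ones. Hobson and Norgilas \cite{HN1} superhedge an American put by a convex majorant of the payoff, traded against its tangent; see also \cite{Mi}. The integrand of \eqref{S} is the slack of a hedge of this kind for the payoff $\1_{\{x>s\}}f_s(y)$. We have not seen the choice $g_s=\Pi_sf_s$ and the resulting formula \eqref{S} elsewhere.

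\subsection{An example}

\begin{Example}\label{ex}
Let $c(x,y)=xy^2$. Let $X$ have the standard exponential law $\mu_1$, and let $Y$ equal $0$ or $2X$ according to an independent fair coin. Call $\nu_1$ the law of $Y$. The pair $(\mu_1,\nu_1)$ is irreducible, and this plan is left-monotone, so it is $\P_*$. Here $U_s=(0,2s)$ for $s>0$, $K=[0,\infty)$, and \eqref{S} gives $S(x,y)=y(x-y/2)^2$. Up to moving an affine function between the terms, \eqref{split} reads
\[
x^3+\tfrac14y^3+x^2(y-x)-xy^2=y\,(x-y/2)^2,\qquad x,y\ge0 .
\]

\emph{Infinite values off $K$ are forced.} Let $(\varphi,\psi,h)$ satisfy \eqref{super} with equality $\P_*$-a.s. For a.e.\ $x>0$, the equality at $(x,0)$ turns \eqref{super} into
\[
\psi(y)-\psi(0)\ge xy^2-h(x)y\quad\text{for all }y,\quad\text{with equality at }y=2x .
\]
Comparing two such points $x<x'$ at $y=2x$ gives $h(x')\ge h(x)$. Letting $x\to\infty$, we find $\psi=+\infty$ on $(-\infty,0)$.

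\emph{Conditions {\rm(A)} and {\rm(B)} cannot both be dropped.} Take
\[
\mu=\tfrac12\mu_1+\tfrac12{\rm Unif}(-1,0),\qquad \nu=\tfrac12\nu_1+\tfrac14(\delta_{-1}+\delta_0).
\]
Now $\P_*$ sends $(-1,0)$ to $\{-1,0\}$ and acts as before on $(0,\infty)$. We have $c\le x^2+y^4$, the function $\delta F$ has finitely many intervals of monotonicity, and the relations of Proposition \ref{prop:ode} have polynomial solutions on each component of $I$. Yet no triple in $\Dc_2$ costs $\E^{\P_*}[c(X,Y)]$. Such a triple would give equality $\P_*$-a.s., hence $\psi(-1)=+\infty$, whereas $\nu(\{-1\})>0$. Other failures of dual attainment are given in \cite{BHP,BNT,BLO}.
\end{Example}

\section{The Case of Several Marginals}
\label{sect:multi}

The extension in \cite[Section 4]{HT} follows by the same summation as there. Let $\mu_1\preceq\dots\preceq\mu_n$, with $\mu_1,\dots,\mu_{n-1}$ atomless. Let $c=\sum_{i<n}c^i(x_i,x_{i+1})$, where each $c^i$ satisfies Assumption \ref{ass:c} with (A). The Markov chain started from $\mu_1$ with the kernels $T^i_*$ of the pairs $(\mu_i,\mu_{i+1})$ is a martingale with the given marginals. By Theorem \ref{thm:main} it maximizes the expectation of each term, and hence that of $c$. The sum of the $n-1$ hedges \eqref{triple} dominates $c$, and its cost equals this maximum.

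\section{Proofs}
\label{sect:proofs}

\subsection{The left-monotone plan}

We use two elementary properties of convex envelopes. First, $C_s(k)$ is the infimum of $[E_s]_a^b(k)$ over finite $a\le k\le b$ \cite[Corollary 17.1.5]{Ro}. Second, $C_s$ is affine on each component of $U_s$, since otherwise replacing it by a short chord would give a larger convex minorant.

\begin{proof}[\bf Proof of Lemma \ref{lem:U}]
(i) For $s<t$, the function
\begin{equation}\label{incr}
E_s-E_t=\int_{(s,t]}(\cdot-z)^+\mu(dz)
\end{equation}
is convex. So $C_t+E_s-E_t$ is a convex minorant of $E_s$, which gives $w_s\le w_t$. Next, $k\in U_s$ if and only if $E_s(k)>[E_s]_a^b(k)$ for some finite $a<k<b$. This is an open condition, because $E_s(k)$ is jointly continuous when $\mu$ is atomless.

(ii) The function $w_s$ is positive on $(a,b)$ and tends to $0$ at both ends, finite or not, since $w_s\le W$. So it is not convex there. As $C_s$ is affine there, $E_s$ is not convex on $(a,b)$, and therefore $a<s$. If $b=\infty$, then on $[s,\infty)$ the affine function $C_s$ must be the asymptote $k\mapsto\int_{(s,\infty)}(k-z)\mu(dz)$ of $E_s$. This is negative at $k=s$ because $s<r$, contradicting $C_s\ge0$. If $a=-\infty$, then $C_s$ is affine on $(-\infty,b]$ and tends to $0$ at $-\infty$, so it vanishes there.

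(iii) Every chord of $E_s$ lies above $C_s$, and so does a limit of chords. Hence $C_s\le\Pi_tE_s$. For $t=s$, equality is clear off $U_s$ and on the bounded components. On a component $(-\infty,b)$ we have $\Pi_sE_s=E_s(b)=C_s(b)=0=C_s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:plan}]
\emph{Step 1: the marginals.} Consider the Green function of $U_s$,
\[
G_s(z,k):=\Pi_s\big[(\cdot-z)^+\big](k)-(k-z)^+ .
\]
It vanishes unless $z$ and $k$ lie in the same component $(a,b)$ of $U_s$. In that case
\[
G_s(z,k)=\frac{z\wedge k-a}{b-a}\,(b-z\vee k),
\]
where the fraction is $1$ if $a=-\infty$. In particular, $G_s$ is symmetric.

For $-\infty\le s<t<r$, Lemma \ref{lem:U}(iii) gives $\Pi_s(E_s-E_t)\le C_s-C_t\le\Pi_t(E_s-E_t)$. Subtracting $E_s-E_t$ and using \eqref{incr}, we get
\begin{equation}\label{sandwich}
\int_{(s,t]}G_s(z,k)\,\mu(dz)\ \le\ w_t(k)-w_s(k)\ \le\ \int_{(s,t]}G_t(z,k)\,\mu(dz).
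\end{equation}
Fix $k$ and $t$. Sum \eqref{sandwich} along a partition $-\infty=s_0<s_1<\dots<s_n=t$, and let $s_1\to-\infty$ while the mesh of $[s_1,t]$ tends to $0$. The middle terms add up to $w_t(k)$. The quantity $G_s(z,k)$ is bounded by $\beta_t(k)-k$ and depends continuously on $(\alpha_s(k),\beta_s(k))\in[-\infty,k]\times[k,\infty)$. These two endpoints are monotone in $s$, so they are continuous outside a countable set, which is $\mu$-null. By dominated convergence, the two outer sums have the same limit, and
\begin{equation}\label{green}
w_t(k)=\int_{(-\infty,t]}G_x(x,k)\,\mu(dx).
\end{equation}

Now let $t\uparrow r$. Then $E_t\downarrow W$, and $0\le C_t(k)\le[E_t]_a^b(k)\to[W]_a^b(k)$, which is arbitrarily small for large $-a$ and $b$. Hence
\begin{equation}\label{exhaust}
w_t\uparrow W\qquad\text{and}\qquad U_t\uparrow I .
\end{equation}
By \eqref{green}, \eqref{exhaust} and the symmetry of $G_x$,
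\[
W(k)=\int G_x(k,x)\,\mu(dx)=\E^{\P_*}\big[(Y-k)^+-(X-k)^+\big].
\]
So $\E^{\P_*}[(Y-k)^+]=\int(y-k)^+\nu(dy)$ for all $k$, that is, $Y\sim\nu$ under $\P_*$.

The mean of $T_*(x,\cdot)$ is $x$ if $T_d(x)$ is finite, and is $T_u(x)>x$ otherwise. Since $\mu$ and $\nu$ have the same mean, $T_d$ is finite $\mu$-a.e.\ and $\P_*\in\Mc_2(\mu,\nu)$.

\medskip\noindent\emph{Step 2: the equivalences.}
(a)$\Rightarrow$(b). For $x<x'$, the points $T_d(x')$ and $T_u(x')$ lie outside $U_{x'}\supset U_x\supset(T_d(x),T_u(x))$.

(b)$\Rightarrow$(c). Fix $s<r$ and let $R(k):=\E^\P[(k-Y)^+\1_{\{X>s\}}]$. By Jensen's inequality,
\[
E_s(k)-R(k)=\E^\P\big[\big((k-Y)^+-(k-X)^+\big)\1_{\{X\le s\}}\big]\ge0 .
\]
As $R$ is convex, $R\le C_s$. So the last expectation is positive for $k\in U_s$. For such $k$, the law $\P_x$ charges both $(-\infty,k)$ and $(k,\infty)$ for a non-null set of $x\le s$. Hence $\Gamma$ contains points $(x,y_1),(x,y_2)$ with $x\le s$ and $y_1<k<y_2$, and left-monotonicity gives $\P[X>s,\ y_1<Y<y_2]=0$. Countably many such intervals cover $U_s$, so $\P[X>s,\ Y\in U_s]=0$. Finally, by Lemma \ref{lem:U}(i), $U_x$ is the union of the $U_s$ over rational $s<x$.

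(c)$\Rightarrow$(a). Let $\theta(y):=\sqrt{1+y^2}$. Let $\ell_x$ be the affine function which agrees with $\theta$ at $T_d(x)$ and $T_u(x)$, or the tangent if these points coincide. By (c), $\theta(Y)-\ell_X(Y)\ge0$ $\P$-a.s. Conditioning on $X$ shows that its expectation is
\[
\nu(\theta)-\int\ell_x(x)\,\mu(dx)=\nu(\theta)-\E^{\P_*}[\theta(Y)]=0 .
\]
By strict convexity, $Y\in\{T_d(X),T_u(X)\}$ $\P$-a.s., and the martingale condition fixes the weights.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By a \emph{second difference} we mean a functional $\Delta f:=[f]_a^b(k)-f(k)$ with finite nodes $a\le k\le b$. The function $x\mapsto\Delta c(x,\cdot)$ has derivative $\Delta f_x\ge0$ everywhere. It is therefore monotone, and its derivative is locally integrable. An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Ru}, so
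\begin{equation}\label{ftc}
\int_x^{x'}\Delta f_s\,ds=\Delta c(x',\cdot)-\Delta c(x,\cdot)<\infty,\qquad x<x' .
\end{equation}

\noindent\emph{Step 1: $S$ vanishes on the two graphs.} Let $y\in\{T_d(x),T_u(x)\}$ be finite. For $s\le x$ we have $y\notin U_s$, so $g_s(y)=f_s(y)$. For $s\ge x$, either $y=x$, or $x\in(T_d(x),T_u(x))\subset U_s$ and $g_s$ is affine on this interval. In both cases $B_s(x,y)=0$. So both integrands in \eqref{S} vanish whenever $g_s$ is finite.

\medskip\noindent\emph{Step 2: the integrals converge.}

\emph{Case} (A). Let
\[
\kappa(s):=f_s'(\infty)-f_s'(-\infty)=\lim_{n\to\infty}\frac{f_s(n)+f_s(-n)-2f_s(0)}{n}.
\]
By \eqref{ftc} and Fatou's lemma, $\int_\R\kappa(s)\,ds\le4\Lambda$. When $\kappa(s)<\infty$, the function $g_s$ is finite and its slopes lie in $[f_s'(-\infty),f_s'(\infty)]$. Both integrands in \eqref{S} are then $\kappa(s)$-Lipschitz in $y$. They vanish at $y=T_u(x)$, so $S(x,\cdot)$ is finite and $4\Lambda$-Lipschitz. Clearly $\mu(J)=\nu(K)=1$.

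\emph{Case} (B). Suppose that $(-\infty,b)$ is a component of $U_s$. Then $E_s(b)=0$ by Lemma \ref{lem:U}(ii), that is, $W(b)=0$ and $\mu((s,b))=0$. Since $U_s\subset I$, this forces $I=(-\infty,b)$, and so $\mu((s,\infty))=0$, contradicting $s<r$. Thus all components are bounded and every $g_s$ is finite.

By \eqref{exhaust}, each compact subinterval of $I$ lies in $(\alpha_t(o),\beta_t(o))$ for $t$ close to $r$. Hence $K$ contains $I$, and it contains $T_d(x),T_u(x)$ for $x\in J$. So $\mu(J)=1$, and $\nu(K)=1$ by Theorem \ref{thm:plan}.

Fix $x\in J$ and $y\in K$. As $x<r\le\sup I$, there is $t\in(x,r)$ with $x\in[\alpha_t(o),\beta_t(o))$ and $y\in[\alpha_t(o),\beta_t(o)]$. Then $B_s(x,y)=0$ for $s\ge t$. Choose $a<x\wedge y$ and $b>x\vee y$ outside $U_t$. For $s\le a$, Lemma \ref{lem:U}(ii) gives $U_s\cap[a,b]=\emptyset$, so $g_s=f_s$ on $[a,b]$. Only $s\in[a,t]$ remains. For such $s$, the convex function $g_s$ agrees with $f_s$ at $a$ and $b$. With $M:=(b-a)/\min(x-a,b-x)$, we get
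\begin{align*}
(g_s-f_s)(y)&\le[f_s]_a^b(y)-f_s(y),\\
B_s(x,y)&\le B_s(x,a)\vee B_s(x,b)\le M\,[B_s(x,\cdot)]_a^b(x)\le M\big([f_s]_a^b(x)-f_s(x)\big).
\end{align*}
Both bounds are integrable on $[a,t]$ by \eqref{ftc}.

\medskip\noindent\emph{Step 3: $c+S$ is a semi-static portfolio.} Let $\Delta$ have its nodes in $K$, and let $x\in J$. Since $\Delta$ annihilates affine functions,
\begin{equation}\label{DS}
\Delta S(x,\cdot)=\int_{-\infty}^x(\Delta g_s-\Delta f_s)\,ds+\int_x^r\Delta g_s\,ds ,
\end{equation}
and these integrals converge absolutely by Step 2. Hence $\Delta S(x',\cdot)-\Delta S(x,\cdot)=-\int_x^{x'}\Delta f_s\,ds$ for $x<x'$ in $J$. By \eqref{ftc}, $\Delta H(x,\cdot)$ does not depend on $x$. All second differences of $H(x,\cdot)-\psi_*$ therefore vanish, so this function is affine on $K$. By \eqref{triple}, its value at $x$ is $\varphi_*(x)$ and its slope is $h_*(x)$. This is \eqref{split}. Together with $S\ge0$ and Step 1, it proves (i).

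\medskip\noindent\emph{Step 4: duality.} In case (A), $\psi_*=c(o,\cdot)+S(o,\cdot)$ has linear growth by Step 2, and so $\varphi_*(X)=\E^{\P_*}[c(X,Y)-\psi_*(Y)|X]$ is integrable. In both cases, under the hypothesis of (ii), the triple belongs to $\Dc_2$, and \eqref{weak} is an equality for this triple and $\P_*$. This proves (ii).

In the setting of (iii), any maximizer $\P$ gives equality in \eqref{weak}, so $S(X,Y)=0$ $\P$-a.s. If $y\in U_x$, then $y\in U_s$ for all $s$ near $x$. For these $s$, strict convexity gives $g_s(y)>f_s(y)$, and so $S(x,y)>0$. Thus $\P[Y\in U_X]=0$, and $\P=\P_*$ by Theorem \ref{thm:plan}. \qed

\begin{Remark}
Conditions (A) and (B) enter the proof of (i) only through Step 2. If $\nu$ has bounded support, neither is needed. In that case $r<\infty$ and $I$ is bounded, so the last two estimates of Step 2 hold for all $s\in[a,r)$ once $a,b$ are chosen outside $I$. One may then take $K=\R$.
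\end{Remark}

\subsection{The differential form of the hedge}

\begin{proof}[\bf Proof of Proposition \ref{prop:ode}]
(i) This is \eqref{split} at $y=T_d(x)$ and $y=T_u(x)$, where $S$ vanishes.

(ii) By Lemma \ref{lem:U}(i), any $x<x'$ close to a given point of $J\setminus D$ satisfy $[x,x']\subset U_x$. Then $B_s(x,\cdot)=B_s(x',\cdot)$ for $s\ge x$. For $s\in[x,x']$ this function is $g_s-L_s$, where $L_s$ is the line extending the chord of $f_s$ over $(T_d(s),T_u(s))$. Hence $S(x',y)-S(x,y)=\int_x^{x'}(L_s-f_s)(y)\,ds$, that is,
\[
H(x',y)-H(x,y)=\int_x^{x'}L_s(y)\,ds .
\]
Comparing the slopes in $y$ gives the claim.

(iii) In case (A), the local Lipschitz property follows from Step 2 above. In case (B), take $t\in(o,r)$ and $a<o<b$ outside $U_t$. As in Step 2, $g_s=f_s$ on $[a,b]$ for $s\le a$. So \eqref{ftc} and \eqref{DS} give $\Delta\psi_*\ge\Delta c(a,\cdot)$ for nodes in $K\cap[a,b]$, and $\psi_*-c(a,\cdot)$ is convex there. Since $-a$ and $b$ can be taken arbitrarily large, $\psi_*$ is locally Lipschitz on $I$.

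Fix $y\in I$ and write $\tau=\tau(y)$. Note that $G_x(x,y)>0$ exactly when $T_d(x)<y<T_u(x)$. By \eqref{green} and \eqref{exhaust}, it follows that $\tau<r$ and that $y\notin U_s$ for $s\le\tau$. Choose $x_n\downarrow\tau$ with $T_d(x_n)<y<T_u(x_n)$. For $s>\tau$, the component of $y$ in $U_s$ contains $x_n$ for all large $n$, so
\[
\alpha_s(y)\le\tau<\beta_s(y).
\]
If $\tau=-\infty$, Lemma \ref{lem:U}(ii) gives $w_s(y)=E_s(y)\ge W(y)>0$ for all real $s<r$, whereas $w_s(y)\to0$ as $s\to-\infty$ by \eqref{green}. So $\tau$ is finite, and the last display with $s$ close to $r$ shows that $\tau\in J$. It also shows that $B_s(\tau,y)=0$ for $s>\tau$. Therefore $S(\tau,y)=0$.

Thus $y$ minimizes $S(\tau,\cdot)$, and differentiating \eqref{split} in $y$ gives the first relation. If $y\in D$, then $S(y,y)=0$ as well, so $\psi_*'(y)=c_y(y,y)-h_*(y)$. The second relation follows.
\end{proof}

\end{document}
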